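\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bG}{\mathbf G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Scalable Information Bottleneck for Unknown Sources: Exact Region and a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scalable information bottleneck asks for one layered representation of an observation $Y$ that predicts a label $X$ well at several levels of complexity. We determine what is achievable when the source has to be learned. A data point consists of $n$ independent latent factors seen through an unknown invertible map. The encoder has $e^{n\rho}$ annotated training examples and can draw labels for its input from a generative model. Under a generic sufficiency condition, the relevance-complexity region has a threshold at $\rho=\min\{H(X),H(Y)\}$. Above it, the region is that of a known source. Below it, for any number of stages with common side information, we find the region explicitly: it is optimal to ignore the training set and forward generated labels. In particular, scalability is then free. With degraded side information streams, forwarding attains every achievable tuple with complexities multiplied by $a$ and relevance losses multiplied by $b$, whenever $a,b>1$ and $(a-1)(b-1)\ge1$. This holds for all jointly Gaussian sources, and for all sources whose side information is independent of $X$ given $Y$. No learner can improve this tradeoff in general, even one that knows $P_{X|Y}$ exactly.
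\end{abstract}

\section{Introduction}
A useful representation of data keeps what is needed for prediction and little else. The Information Bottleneck (IB) \cite{tpb} measures these two aims by the relevance $I(X;U)$ and the complexity $I(Y;U)$ of a description $U$ of $Y$. Mahvari, Kobayashi and Zaidi \cite{mkz,mkz0} study a scalable version, in which $T$ layers of description serve decoders with increasingly good side information. They treat vector Gaussian sources analytically. For general sources with unknown distribution, they train a variational encoder in the manner of \cite{alemi}.

That second setting leaves three questions open. What is the best tradeoff that a learned encoder can reach? What does it pay for being layered? How far is it from an encoder that knows the source?

Existing results do not answer them. Computing the IB exactly is NP-hard \cite{bv}, and the learning guarantees of \cite{sst} involve the alphabet sizes. The loss due to layering is at most half a bit per sample under squared error \cite{lb}. For the IB, it has been studied through a geometric criterion and numerical examples \cite{cvp}. The compound IB \cite{dws} treats a different form of source uncertainty, in a single stage.

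We study an encoder that has training data and a conditional generative model, which produces independent labels $Z_1,Z_2,\dots$ for the current input. One simple strategy is to forward the first $m$ of them. Theorem~\ref{th:region} shows that, with common side information and below a sharp threshold on the training size, this strategy is optimal \emph{source by source}. The converse allows unlimited computation, exponentially many training examples, and any subexponential number of generated labels. Since the optimal descriptions are prefixes of one sequence, layering costs nothing. Theorem~\ref{th:two} answers the third question for degraded side information streams: the worst-case price is exactly a factor of two, in complexity and in lost relevance simultaneously.

The closest earlier work is by Jeon, Zhu and Van Roy \cite{jzv}. They bound the Bayesian regret $I(Y;Z^m)$ above and below in terms of the IB curve, and their upper bound is the one-stage case of our Lemma~\ref{le:tel}. They do not consider converses over encoders, or side information streams. We also borrow three techniques. Hiding structure by a random relabeling is the idea of the generic group model \cite{shoup}. Splitting a likelihood by its overlap with the true configuration is familiar from multiple-access resolvability \cite{steinberg} and planting arguments \cite{mnsz}. Our stopping rules parallel filtering \cite{lv} and ski rental \cite{kmmo}.

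\section{Problem Formulation}
Let $X$ be the label, $Y$ the observation, and $S_t$ the side information at stage $t\in[T]$, with
\begin{equation}\label{eq:deg}
(X,Y)-S_T-\dots-S_1 .
\end{equation}
Bold letters denote blocks of $n$ i.i.d.\ copies. Logarithms are natural, and alphabets are finite unless stated otherwise.

An encoder of length $n$ is a channel from $\bY$ to finite-valued descriptions $U^T=(U_1,\dots,U_T)$. Its cumulative complexity and its loss at stage $t$ are
\begin{align}
R_t(U)&=\frac1n\sum_{l\le t}I(\bY;U_l|U^{l-1},\bS_l),\label{eq:R}\\
D_t(U)&=\frac1n I(\bX;\bY|U^t,\bS_t).\label{eq:D}
\end{align}
The relevance $\frac1nI(\bX;U^t,\bS_t)$ equals $I(X;Y,S_t)-D_t(U)$. We consider tuples $(R_t,D_t)_{t\in[T]}$ with $0\le R_1\le\dots\le R_T$.

\begin{definition}
The known-source region $\cR^*$ is the closure of the set of tuples such that some encoder, of some length, has $R_t(U)\le R_t$ and $D_t(U)\le D_t$ for all $t$.
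\end{definition}

\begin{remark}
The sum \eqref{eq:R} is the rate of successive Wyner--Ziv coding \cite{td}. Each summand is at most the logarithm of the alphabet size of $U_l$, so $\cR^*$ contains the performance of every code of \cite{mkz}. By the chain rule and \eqref{eq:deg},
\begin{equation}\label{eq:waste}
nR_t(U)=I(\bY;U^t|\bS_t)+\sum_{l<t}I(U^l;\bS_{l+1}|\bS_l).
\end{equation}
The rate expression in \cite{mkz} keeps only the first term. The other terms count information that later side information makes redundant. They vanish when all stages have the same side information.
\end{remark}

\section{Scalable IB for Unknown Sources}
\subsection{Learning Model and Main Result}
A \emph{generator} is a channel $P_{Z|Y}$. Given $Y$, its samples $Z_1,Z_2,\dots$ are i.i.d.\ and independent of $(X,S^T)$. The main case is the \emph{posterior generator} $P_{Z|Y}=P_{X|Y}$.

Let $\bar Y=P_{Z|Y}(\cdot|Y)$ be the row of the generator selected by $Y$. Then $H(\bar Y|Z^m)\to0$, and we set $Z^\infty=\bar Y$. The generator is \emph{sufficient} if $(X,S_T)-\bar Y-Y$. This holds whenever its rows are distinct. It also holds for the posterior generator of every source without side information.

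We regard a block as one high-dimensional data point with $n$ latent factors. These are hidden by a \emph{relabeling} $\pi$, which consists of a permutation of $\mathcal Y^n$ and a permutation of $\mathcal Z^n$. We call $\pi z$ the \emph{name} of $z$. Relabeling changes no mutual information. Put $\bZ_0=\bY$.

\begin{definition}
A training set $\cD$ consists of $N$ independent copies of $(\bX,\bS^T,(\bZ_i,\pi\bZ_i)_{i=0}^q)$. A learner maps $\cD$ to a channel
\[
\phi_{\cD}(u^T\,|\,\pi\bY,\pi\bZ_1,\dots,\pi\bZ_q),
\]
which is applied to a new data point. The learner may depend on the latent source and the generator, but not on $\pi$.

For $\rho\ge0$, the region $\cR(\rho)$ is the closure of the set of tuples for which there are learners with $N\le e^{n\rho}$ and $q\le e^{o(n)}$ such that, for all $t$,
\begin{align*}
\limsup_n\max_\pi\EE_{\cD}R_t(U)&\le R_t,\\
\limsup_n\max_\pi\EE_{\cD}D_t(U)&\le D_t .
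\end{align*}
\end{definition}

Training examples are thus annotated with their latent values, and the decoders are unrestricted. A random seed can be included in $U_1$. Continuous descriptions, as in variational methods, are covered by fine quantization.

When $S_1=\dots=S_T=S$, define for $0\le m\le\infty$
\[
r_m=I(Y;Z^m|S),\qquad d_m=I(X;Y|Z^m,S).
\]
Let $d(R)=\min\{\EE d_M:\EE r_M\le R\}$, where $M$ ranges over random elements of $\{0,1,\dots,\infty\}$. This is the lower convex envelope of the points $(r_m,d_m)$.

\begin{theorem}\label{th:region}
Let the generator be sufficient, and let $\rho^*=\min\{H(Y),H(Z)\}$.
\begin{enumerate}
\item[(a)] If $\rho<\rho^*$ and $S_1=\dots=S_T$, then $\cR(\rho)$ is the set of tuples with
\begin{equation}\label{eq:region}
D_t\ge d(R_t),\qquad t\in[T].
\end{equation}
It is attained by forwarding prefixes of $\pi\bZ_1,\pi\bZ_2,\dots$, without training.
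\item[(b)] If $\rho>\rho^*$, then $\cR(\rho)=\cR^*$ for any side information satisfying \eqref{eq:deg}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:region}.\end{proof}

The converse rests on the following lemma, which allows the side information to vary. Let $\pi$ be uniformly random, and write $\Theta=(\pi,\cD)$.

\begin{lemma}\label{le:core}
Let the generator be sufficient and $\rho<\rho^*$. Let $S=S_t$, let $V$ be $Y$ or (if $t<T$) $S_{t+1}$, and let $\lambda\ge1$. For every sequence of learners with $N\le e^{n\rho}$ and $q\le e^{o(n)}$, the output $U=U^t$ satisfies
\begin{multline*}
\liminf_n\frac1n\big[I(U;\bV|\bS,\Theta)+\lambda I(\bX;\bY|U,\bS,\Theta)\big]\\
\ge\inf_{m\ge0}\big[I(Z^m;V|S)+\lambda I(X;Y|Z^m,S)\big].
\end{multline*}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:core}.\end{proof}

\begin{remark}
The constraints \eqref{eq:region} do not couple the stages. Below the threshold, every source covered by part (a) is therefore successively refinable, whether or not it is so when known.

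The choice $Z=Y$ covers learners that have no generative model. Such learners can only time-share between sending nothing and sending $Y$. Any better guarantee for them must use further assumptions on how the latent factors are presented.
\end{remark}

\subsection{Numerical Example}
Let $Y$ be a uniform bit, let $X$ be $Y$ flipped with probability $0.1$, and use the posterior generator without side information. Table~\ref{tab} compares forwarding with the known-source curve \cite{mkz0}. One sample lies on that curve, but two or three do not. Two samples are also beaten by a mixture of one and three, so the envelope in \eqref{eq:region} is needed. At small complexity, a learner below the threshold gains $0.60$ bit of relevance per bit, against $0.64$ for a known source.

\begin{table}[t]
\caption{Binary source, in bits per latent factor}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
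Number of samples & 1 & 2 & 3 & $\infty$\\\midrule
Complexity & 0.531 & 0.742 & 0.862 & 1\\
Relevance of forwarding & 0.320 & 0.411 & 0.471 & 0.531\\
Known-source optimum & 0.320 & 0.430 & 0.484 & 0.531\\\bottomrule
\end{tabular}
\end{table}

\section{Scalable IB with Degraded Side Information}
\subsection{Sampling Bound and Algorithm}
We now compare forwarding with $\cR^*$. Alphabets may be general, with $I(X;Y|S_t)<\infty$. We assume one of two conditions.
\begin{itemize}
\item[(M)] $X-Y-S_T$ is a Markov chain. Every stage uses the posterior generator.
\item[(G)] $(X,Y,S^T)$ are centered, jointly Gaussian vectors, as in \cite{mkz}. Write $X=A_tY+B_tS_t+N_t$ with $N_t$ independent of $(Y,S_t)$. A stage-$t$ sample is $A_tY$ plus an independent copy of $N_t$.
\end{itemize}
In both cases, if $U$ is generated from $Y$ and $Z$ is a new stage-$t$ sample, then
\begin{equation}\label{eq:cost}
I(Y;Z|U,S_t)=I(X;Y|U,S_t).
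\end{equation}
Indeed, $(Z,Y,U,S_t)$ has the law of $(X,Y,U,S_t)$ under (M), and that of $(X-B_tS_t,Y,U,S_t)$ under (G). The same holds for blocks. So the complexity of one more sample equals the current loss.

\begin{lemma}\label{le:tel}
Let $U_l$ consist of $k_l$ new stage-$l$ samples, for $l\in[T]$. For every tuple in $\cR^*$ and every $t$,
\begin{equation}\label{eq:tel}
R_t(U)\le R_t+\sum_{l\le t}k_lD_l .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:tel}.\end{proof}

This suggests Algorithm~\ref{alg}. Its counts $k_t$ are fixed in advance and are unchanged by relabeling. Under (G), a nonempty $U_t$ can be replaced by the average of its samples, which is a linear Gaussian encoder.

\begin{algorithm}[t]
\caption{Scalable IB by sampling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Target losses $D_t>0$ and a factor $b>1$.
\FOR{$t=1,\dots,T$}
\STATE Start with $U_t$ empty.
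\WHILE{$I(X;Y|U^t,S_t)>bD_t$}
\STATE Append a new stage-$t$ sample to $U_t$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Price of Not Knowing the Source}
\begin{theorem}\label{th:two}
Let $a,b>1$.
\begin{enumerate}
\item[(a)] Suppose $(a-1)(b-1)\ge1$, and assume (M) or (G). For every tuple in $\cR^*$ with positive losses, Algorithm~\ref{alg} terminates with
\[
R_t(U)\le aR_t,\qquad D_t(U)\le bD_t,\qquad t\in[T].
\]
In particular, for finite sources under (M), every tuple in $\cR^*$ has $(aR_t,bD_t)_t\in\cR(0)$.
\item[(b)] Suppose $(a-1)(b-1)<1$. For some $T$, there are a finite source satisfying (M), with $\rho^*>0$, and a tuple in $\cR^*$ such that $(aR_t,bD_t)_t\notin\cR(\rho)$ for all $\rho<\rho^*$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{ap:tel} and~\ref{ap:lower}.\end{proof}

For $a=b$, the optimal factor is $2$. The lower bound does not depend on restricting the encoder to samples of the posterior. It persists in ordinary supervised learning, with $P_{X|Y}$ given in full.

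\begin{proposition}\label{pr:white}
Let $a,b>1$ and $(a-1)(b-1)<1$. There are $T$ and $\rho>0$ such that, for all large $n$, there are a family of finite sources and a tuple $(R_t,D_t)_t$ with these properties.
\begin{enumerate}
\item The sources satisfy (M), share one channel $P_{X|Y}$, and have $\log|\mathcal Y|=O(n^3)$.
\item Each has an encoder of length one attaining the tuple.
\item No map from $\lfloor e^{n\rho}\rfloor$ samples of $(X,Y,S^T)$ to encoders of length one attains $(aR_t,bD_t)_t$ in expectation for every source in the family.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{ap:props}.\end{proof}

The value $2$ is caused by the growth of the side information, as the following comparison shows.

\begin{proposition}\label{pr:fixed}
Restrict to finite sources under (M) with $S_1=\dots=S_T$, and let $a>1$. The least $b$ such that $(aR_t,bD_t)_t\in\cR(\rho)$ for all these sources, all tuples in $\cR^*$ and all $\rho<\rho^*$ is $a\log\frac a{a-1}$.
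\end{proposition}
\begin{proof}See Appendix~\ref{ap:props}.\end{proof}

\begin{remark}
With common side information, the symmetric factor is thus $e/(e-1)<2$. With growing side information we have found the worst-case price, but not $\cR(\rho)$ for each individual source. We also leave open the point $\rho=\rho^*$.
\end{remark}

\appendices
\section{Proof of Lemma~\ref{le:core}}\label{ap:core}
Let $W=(X,S)$, and let $G$ stand for either $S$ or $(S,V)$. We write $p(\cdot|\cdot)$ for conditional probabilities given $\Theta$. The latent variables of the new data point are independent of $\Theta$. Define
\[
\xi_G=\frac1n\log\frac{p(U|\bG)}{p(U|\bW)},\quad
g_m(G)=I(Z^m;G)-I(Z^m;W).
\]
We will show that, with high probability, one value of $m$ makes $\xi_G$ at least about $g_m(G)$ for both choices of $G$. This $m$ is the number of true samples shared by a typical explanation of $U$ given $\bW$.

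\emph{Step 1: Conventions.} Write $\alpha\lesssim\beta$ if $\Pr(\alpha>e^{n\epsilon}\beta)\to0$ for every $\epsilon>0$. We use three facts.
\begin{itemize}
\item[(F1)] If $\alpha,\beta\ge0$, $\beta$ is $\mathcal F$-measurable and $\EE[\alpha|\mathcal F]\le2\beta$, then $\alpha\lesssim\beta$.
\item[(F2)] If $\Lambda$ is a sub-probability kernel, possibly depending on $\Theta$, then $\Lambda(F|F')\lesssim p(F|F')$ for finite-valued $F,F'$. Indeed, the ratio has mean at most one.
\item[(F3)] The log-likelihood of a memoryless block, conditional or not, is within $n\epsilon$ of its mean with high probability.
\end{itemize}
The failure probabilities are exponentially small, by the Markov and Hoeffding inequalities. Hence the bounds below hold simultaneously over the $e^{o(n)}$ choices of indices that occur.

Regard $\mathcal Y^n$ and $\mathcal Z^n$ as disjoint. Call $z=(z_0,\dots,z_q)\in\mathcal Y^n\times(\mathcal Z^n)^q$ \emph{fresh} if its entries are distinct and none has its name revealed by $\cD$.

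The true tuple $\bZ_0^q$ is fresh with probability tending to one. If $H(Z|Y)=0$, all samples coincide and we may take $q=1$. Otherwise, two given samples coincide with exponentially small probability. Moreover, $\cD$ reveals at most $e^{n\rho+o(n)}$ names. Since $\rho<\rho^*$, (F3) shows that each $\bZ_i$ is revealed with exponentially small probability.

We have
\begin{equation}\label{eq:sum}
p(U|\bW)=\sum_zP_{\bZ_0^q|\bW}(z|\bW)\,\phi_{\cD}(U|\pi z).
\end{equation}
The fraction of this sum due to fresh $z$ is the posterior probability of freshness given $(U,\bW,\Theta)$. Its mean tends to one. So, with high probability, the true tuple is fresh and fresh terms make up at least half of \eqref{eq:sum}.

Fix $k\ge1$. When the true tuple is fresh, we classify the fresh $z$. Call $z$ \emph{large} if $z_0=\bY$, or if at least $k$ of $z_1,\dots,z_q$ lie in $\{\bZ_1,\dots,\bZ_q\}$. Every other fresh $z$ has a unique \emph{pattern}: a set $B\subseteq[q]$ with $|B|<k$ and an injection $\kappa:B\to[q]$, such that $z_i=\bZ_{\kappa(i)}$ for $i\in B$ and no other entry of $z$ occurs in the true tuple.

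Let $p_{\rm large}$ and $p_\kappa$ be the corresponding parts of \eqref{eq:sum}, set to zero if the true tuple is not fresh. There are $e^{o(n)}$ patterns. Write $\bZ_\kappa=(\bZ_{\kappa(i)})_{i\in B}$.

\emph{Step 2: Small overlaps.} Fix a pattern, and let $m=|B|$. For distinct names $s_B$ not used in $\cD$, let $\bar\phi_B(\cdot|s_B)$ be the average of $\phi_{\cD}(\cdot|s)$ over all extensions $s=(s_0,\dots,s_q)$ of $s_B$ by distinct names not used in $\cD$. For other $s_B$, set $\bar\phi_B=0$.

Condition on $\mathcal F=(\cD,\bW,\bZ_0^q,\pi\bZ_0^q,U)$. The encoder sees $\pi$ only through values recorded in $\mathcal F$. Therefore $\pi$ remains uniform subject to those values.

If $z$ has pattern $\kappa$, then $\pi z$ is uniform over those extensions of $\pi\bZ_\kappa$ whose remaining entries avoid the $q+1$ true names. Each alphabet has at least $e^{n\rho^*}-N(q+1)$ unused names, which is exponentially many. So these extensions are at least half of all extensions for large $n$. Summing over $z$ and using exchangeability of the samples gives
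\[
\EE[p_\kappa|\mathcal F]\le2\,p(\bZ_\kappa|\bW)\,\bar\phi_B(U|\pi\bZ_\kappa).
\]
Given $\Theta$, the last factor is a sub-probability kernel from $\bZ_\kappa$ to $U$. By (F2),
\[
\bar\phi_B(U|\pi\bZ_\kappa)\lesssim p(U|\bZ_\kappa,\bG)\le\frac{p(U|\bG)}{p(\bZ_\kappa|\bG)} .
\]
Now (F1) and (F3) give
\begin{equation}\label{eq:small}
p_\kappa\lesssim p(U|\bG)\frac{p(\bZ_\kappa|\bW)}{p(\bZ_\kappa|\bG)}
\lesssim p(U|\bG)\,e^{-ng_m(G)} .
\end{equation}

\emph{Step 3: Large overlaps.} There are too many large patterns for a union bound. We use instead the fact that $k$ true samples almost determine $\bar Y$. Put $\epsilon_k=H(\bar Y|Z^k)$. We claim that
\begin{equation}\label{eq:claim}
p_{\rm large}\lesssim e^{n\epsilon_k}\,p(U,\bar\bY|\bW).
\end{equation}
The terms with $z_0=\bY$ sum to at most $p(U,\bY|\bW)\le p(U,\bar\bY|\bW)$.

Every other large $z$ satisfies $z_B=\bZ_\kappa$ for some $B\subseteq[q]$ of size exactly $k$ and some injection $\kappa:B\to[q]$. There are $e^{o(n)}$ such pairs. For each pair, these terms sum to at most $p(U|\bW)\mu_B(\bZ_\kappa|U,\bW)$, where $\mu_B$ is the posterior law of $\bZ_B$ given $(U,\bW,\Theta)$. Define the kernel
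\[
\Lambda_B(\bar y|u,w)=\sum_{z_B}\mu_B(z_B|u,w)P_{\bar\bY|\bZ_B}(\bar y|z_B).
\]
Keeping one term of this sum and applying (F2), we obtain
\[
\mu_B(\bZ_\kappa|U,\bW)\,p(\bar\bY|\bZ_\kappa)\lesssim p(\bar\bY|U,\bW).
\]
By (F3), $e^{-n\epsilon_k}\lesssim p(\bar\bY|\bZ_\kappa)$. This proves \eqref{eq:claim}.

Sufficiency gives $p(U,\bar\bY|\bW)=p(\bar\bY|\bW)p(U|\bar\bY)$. By (F2),
\[
p(U|\bar\bY)\lesssim p(U|\bar\bY,\bG)\le p(U|\bG)/p(\bar\bY|\bG).
\]
Together with (F3), this yields
\begin{equation}\label{eq:large}
p_{\rm large}\lesssim p(U|\bG)\,e^{-n(g_\infty(G)-\epsilon_k)} .
\end{equation}

\emph{Step 4: Taking expectations.} With high probability, the largest of the $e^{o(n)}$ parts is at least $e^{-o(n)}p(U|\bW)$. Which part is largest does not depend on $G$. Apply \eqref{eq:small} or \eqref{eq:large} to it, and recall that $g_m\to g_\infty$. For every $\epsilon>0$, with probability tending to one,
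\begin{multline}\label{eq:prob}
\xi_{(S,V)}+(\lambda-1)\xi_S\\
\ge\inf_m[g_m(S,V)+(\lambda-1)g_m(S)]-\lambda(\epsilon_k+\epsilon).
\end{multline}
Since $p(U|\bG)\ge p(\bW|\bG)p(U|\bW,\bG)$, we have $\EE e^{-n\xi_G}\le|\mathcal W|^n$. Thus $\Pr(\xi_G<-\log|\mathcal W|-x)\le e^{-nx}$, and the negative parts of $\xi_G$ are uniformly integrable. So \eqref{eq:prob} also bounds the lower limit of the expectations.

The expectation of the left side is
\[
\tfrac1n\big[I(U;\bV|\bS,\Theta)-\lambda I(U;\bX|\bS,\Theta)\big].
\]
The bracket on the right is $I(Z^m;V|S)-\lambda I(Z^m;X|S)$. Add $\lambda I(X;Y|S)$ to both sides, and let $\epsilon\to0$ and $k\to\infty$.

\section{Proof of Theorem~\ref{th:region}}\label{ap:region}
\emph{Achievability in (a).} Forwarding $m$ samples has complexity $r_m$ and loss $d_m$ for every $\pi$. The sequence $r_m$ is nondecreasing, and $(r_m,d_m)\to(r_\infty,d_\infty)$. Hence $d(R)$ is attained by mixing two consecutive vertices of the envelope, or by its last vertex.

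The resulting law of $M$ increases stochastically with $R$. We can therefore couple the choices for $R_1\le\dots\le R_T$ so that $M_1\le\dots\le M_T$, independently of the data. Truncate them at $q$ and set $U_t=(M_t,\pi\bZ_1,\dots,\pi\bZ_{M_t})$. Letting $q=n\to\infty$ gives \eqref{eq:region}. This argument does not use sufficiency.

\emph{Converse in (a).} A maximum over $\pi$ is at least the average. Lemma~\ref{le:core} with $V=Y$ therefore gives
\[
R_t+\lambda D_t\ge\inf_m(r_m+\lambda d_m)
\]
for every tuple in $\cR(\rho)$ and every $\lambda\ge1$. The same inequality holds for $0\le\lambda<1$, since data processing gives
\[
R_t+\lambda D_t\ge\lambda(R_t+D_t)\ge\lambda d_0=r_0+\lambda d_0 .
\]
By convex separation, $D_t\ge d(R_t)$.

\emph{Part (b).} For fixed $\pi$, including $\cD$ in $U_1$ turns a learner into an encoder with the same average performance. So $\cR(\rho)\subseteq\cR^*$.

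Conversely, take $N=\lfloor e^{n\rho}\rfloor$ and $q=n$. If $\rho>H(Y)$, typicality shows that the name of $\bY$ is revealed by $\cD$ with probability tending to one. If $\rho>H(Z)$, each sample's name is revealed except with exponentially small probability. The $n$ samples then identify each coordinate of $\bar\bY$ with exponentially small error. In either case, the learner recovers $\bar\bY$ with vanishing error probability.

It draws $\bY'$ from $P_{\bY|\bar\bY}$ and applies any chosen fixed-length encoder to consecutive sub-blocks of $\bY'$. With exact recovery, sufficiency gives $(\bX,\bS^T,\bY')$ the law of $(\bX,\bS^T,\bY)$. The losses are then preserved, and the complexities do not increase, by data processing. Recovery errors and the last incomplete sub-block change the conditional entropies of $\bX$ and $\bY$ by $o(n)$.

\section{Proofs of Lemma~\ref{le:tel} and Theorem~\ref{th:two}(a)}\label{ap:tel}
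Let $\tilde U^T$ be any encoder of length $n$. Apply the sampling encoder to each coordinate, independently of $\tilde U^T$ given $\bY$, and denote the result by $\mathbf U^T$. Put $c_t=I(Y;U_t|U^{t-1},S_t)$. The chain rule gives
\begin{multline}\label{eq:split}
nc_t=I(\tilde U^t;\mathbf U_t|\mathbf U^{t-1},\bS_t)\\
+I(\bY;\mathbf U_t|\mathbf U^{t-1},\tilde U^t,\bS_t).
\end{multline}
Expand the second term over the $k_t$ samples. By \eqref{eq:cost}, each summand is $n$ times the loss of a description that contains $\tilde U^t$. So this term is at most $nk_tD_t(\tilde U)$.

For the first term, let $\Phi_t=I(\tilde U^t;\bY|\mathbf U^t,\bS_t)$ and $\Phi_0=0$. Then
\begin{align*}
&I(\tilde U^t;\mathbf U_t|\mathbf U^{t-1},\bS_t)+\Phi_t
=I(\tilde U^t;\bY|\mathbf U^{t-1},\bS_t)\\
&\quad=H(\tilde U^{t-1}|\mathbf U^{t-1},\bS_t)-H(\tilde U^{t-1}|\bY)\\
&\qquad+H(\tilde U_t|\tilde U^{t-1},\mathbf U^{t-1},\bS_t)-H(\tilde U_t|\tilde U^{t-1},\bY)\\
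&\quad\le\Phi_{t-1}+I(\tilde U_t;\bY|\tilde U^{t-1},\bS_t).
\end{align*}
The last step replaces $\bS_t$ by its degraded version $\bS_{t-1}$ in the first entropy, and drops $\mathbf U^{t-1}$ from the third.

Sum \eqref{eq:split} over the stages and use $\Phi_t\ge0$. This gives \eqref{eq:tel} for the tuple of $\tilde U$, and hence on all of $\cR^*$. The lemma is proved.

In Algorithm~\ref{alg}, each sample appended at stage $l$ adds more than $bD_l$ to the complexity, by \eqref{eq:cost}. At every point of stage $t$, therefore,
\[
b\sum_{l\le t}k_lD_l\le R_t(U)\le R_t+\sum_{l\le t}k_lD_l .
\]
This bounds $k_t$, so the algorithm terminates. It also gives $R_t(U)\le\frac b{b-1}R_t\le aR_t$. The loss bound is the stopping condition. The statement about $\cR(0)$ extends to zero losses by closure.

\section{Proof of Theorem~\ref{th:two}(b)}\label{ap:lower}
\emph{Polynomial sources.} Let $Q$ be a large prime, and fix $\mathcal J\subset\mathbb F_Q$ of size $\lceil\log Q\rceil$. A polynomial of \emph{order} $i$ is a uniformly random polynomial over $\mathbb F_Q$ of degree less than $i$.

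Let $Y$ be a list of independent polynomials of orders at most $K\le|\mathcal J|$. Let $X$ consist of an independent uniform point of $\mathcal J$, together with the values of all the polynomials there. The posterior generator has distinct rows, so it is sufficient, and $\rho^*>0$.

We measure information in units of $\log Q$. Suppose that $m$ samples contain $\nu$ distinct points. By interpolation, a polynomial of order $i$ that is not in the side information contributes
\begin{equation}\label{eq:poly}
\min(\nu,i)\quad\text{and}\quad(1-\nu/|\mathcal J|)\mathbf 1\{\nu<i\}
\end{equation}
to the information in the samples and to the loss, respectively. The unconditional quantities are averages over $\nu$. As $Q\to\infty$ with the orders fixed, the second expression is $\mathbf 1\{\nu<i\}-o(1)$, uniformly in $\nu$.

\emph{The source.} Fix positive integers $h,\ell$, and put $T=\ell+1$ and $K=h+\ell$. Let $Y=(f_1,\dots,f_h,w_1,\dots,w_\ell)$, where $f_i$ has order $i$ and each $w_j$ has order $K$. Let $S_t=(w_1,\dots,w_{t-1})$. Both \eqref{eq:deg} and (M) hold.

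An encoder that knows the source sends $f_1,\dots,f_h$ at the first stage and nothing later. It attains
\begin{equation}\label{eq:bench}
R^\circ_t=h(h+1)/2,\qquad D^\circ_t=T-t .
\end{equation}
We show that a learner cannot describe the $f_i$ without also describing the $w_j$, which the decoders later receive for free.

\emph{The bound.} For $t<T$, apply Lemma~\ref{le:core} with $V=S_{t+1}$ and $\lambda=1$. For every $\nu$,
\[
\min(\nu,K)+(h-\nu)_++(T-t)\mathbf 1\{\nu<K\}\ge h+T-t .
\]
By \eqref{eq:poly}, the lemma's lower bound is at least $h+T-t-o(1)$.

For $t=T$, apply the lemma with $V=Y$ and $\lambda=h$. For each $i\le h$ we have $\min(\nu,i)+h\mathbf 1\{\nu<i\}\ge i$. So this bound is at least $h(h+1)/2-o(1)$.

Add the $T$ inequalities and use \eqref{eq:waste}. Every tuple in $\cR(\rho)$, for $\rho<\rho^*$, satisfies
\begin{multline}\label{eq:lin}
R_T+\sum_{t<T}D_t+hD_T\\
\ge\frac{h(h+1)}2+\frac{\ell(\ell+1)}2+h\ell-o(1),
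\end{multline}
where $o(1)$ refers to $Q\to\infty$.

For large $Q$, the tuple $(aR^\circ_t,bD^\circ_t)_t$ violates \eqref{eq:lin} whenever
\begin{equation}\label{eq:viol}
(a-1)\frac{h+1}\ell+(b-1)\frac{\ell+1}h<2 .
\end{equation}
Let $h,\ell\to\infty$ with $h/\ell\to\sqrt{(b-1)/(a-1)}$. The left side tends to $2\sqrt{(a-1)(b-1)}<2$. So \eqref{eq:viol} holds for suitable $h$ and $\ell$.

\section{Proofs of Propositions~\ref{pr:white} and~\ref{pr:fixed}}\label{ap:props}
\emph{Proposition~\ref{pr:white}.} Take the source of Appendix~\ref{ap:lower}, with \eqref{eq:viol} satisfied and $Q$ large. Fix $0<\rho<\rho^*$ and $q=n^2$. For each $\pi$, define a new source by
\[
\hat Y=(\pi\bZ_1,\dots,\pi\bZ_q),\quad\hat X=\pi\bZ_L,\quad\hat S_t=\bS_t,
\]
where $L$ is uniform on $[q]$ and independent of everything else. For every $\pi$, the channel from $\hat Y$ to $\hat X$ selects a random coordinate. Thus property 1 holds.

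An encoder that knows $\pi$ recovers $\bY$ with vanishing error probability, and sends its estimates of the $f_i$. In units of $n\log Q$, its complexity is at most $R^\circ_t$. By Fano's inequality, its loss is at most $D^\circ_t+\eta$ for large $n$, where $\eta=2\log|\mathcal J|/\log Q$. These bounds define the tuple in property 2.

Suppose that property 3 fails for infinitely many $n$. Let $\hat R_t,\hat D_t$ be the complexities and losses of the learned encoders, averaged over $\Theta$. These encoders are also learners for the original source. Data processing gives $\hat R_T\ge n\EE R_T(U)$. By \eqref{eq:waste} and the conditional independence of the samples,
\[
O(n)=\hat R_T\ge I(\hat Y;U^T|\bY,\Theta)\ge q\,I(\bZ_L;U^T|\bY,\Theta).
\]
Pinsker's inequality now shows that the laws of $(\bZ_L,\bY,U^T,\Theta)$ and $(\bX,\bY,U^T,\Theta)$ are within $o(1)$ in total variation. Since $\bS_t$ is a function of $\bY$, continuity of conditional entropy gives
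\begin{align*}
\hat D_t&\ge H(\bZ_L|U^t,\bS_t,\Theta)-\log q\\
&\ge H(\bX|U^t,\bS_t,\Theta)-o(n)\ge n\EE D_t(U)-o(n).
\end{align*}
Lemma~\ref{le:core} applies along subsequences, so $(aR^\circ_t,b(D^\circ_t+\eta))_t$ satisfies \eqref{eq:lin}. Since $\eta\to0$ as $Q\to\infty$, this contradicts \eqref{eq:viol}.

\emph{Proposition~\ref{pr:fixed}.} Let $(R,D)$ be one stage of a tuple in $\cR^*$. By closure, we may assume $D>0$. By \eqref{eq:cost}, $r_m=\sum_{i<m}d_i$, and $d_i$ is nonincreasing. The one-stage case of Lemma~\ref{le:tel} thus gives $\sum_i(d_i-D)_+\le R$.

Draw $\Gamma>1$ with $\Pr(\Gamma<x)=\min\{1,a(1-1/x)\}$ for $x\ge1$. Let $M$ be the first $m$ with $d_m\le\Gamma D$. Then
\begin{align*}
\EE r_M&=\sum_id_i\Pr(\Gamma D<d_i)\le a\sum_i(d_i-D)_+\le aR,\\
\EE d_M&\le D\,\EE\Gamma=D\,a\log\frac a{a-1}.
\end{align*}
The achievability argument of Appendix~\ref{ap:region} nests these choices across the stages.

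For the converse, take a polynomial source with $T=1$ and no side information. Fix integers $\lambda\ge2$ and $j<K$, and put $\theta=1-1/\lambda$. For $0\le m<K$, let exactly $\lambda^K\theta^m$ polynomials have order greater than $m$, and let none have order greater than $K$.

In units of $\lambda^K\log Q$, \eqref{eq:poly} gives $r_m+\lambda d_m\ge\lambda(1-\theta^K)-o(1)$ for all $m$. Sending the polynomials of order at most $j$ attains
\[
R=\lambda(1-\theta^j)-j\theta^j,\qquad D=\theta^j .
\]
Apply Theorem~\ref{th:region}(a) to $(aR,bD)$, and let $Q\to\infty$ and then $K\to\infty$. We obtain
\[
a(1-\theta^j-j\theta^j/\lambda)+b\theta^j\ge1 .
\]
Finally, let $\lambda\to\infty$ with $j/\lambda\to s=\log\frac a{a-1}$. Since $a(1-e^{-s})=1$, this gives $b\ge as$.

\begin{thebibliography}{99}
\bibitem{tpb} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,'' in \emph{Proc. Allerton Conf.}, 1999.
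\bibitem{mkz} M. M. Mahvari, M. Kobayashi, and A. Zaidi, ``Scalable vector Gaussian information bottleneck,'' arXiv:2102.07525, 2021.
\bibitem{mkz0} M. M. Mahvari, M. Kobayashi, and A. Zaidi, ``On the relevance-complexity region of scalable information bottleneck,'' arXiv:2011.01352, 2020.
\bibitem{alemi} A. A. Alemi, I. Fischer, J. V. Dillon, and K. Murphy, ``Deep variational information bottleneck,'' in \emph{Proc. ICLR}, 2017.
\bibitem{bv} R. Bruno and U. Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.
\bibitem{sst} O. Shamir, S. Sabato, and N. Tishby, ``Learning and generalization with the information bottleneck,'' \emph{Theoret. Comput. Sci.}, vol. 411, 2010.
\bibitem{lb} L. Lastras and T. Berger, ``All sources are nearly successively refinable,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{cvp} H. Charvin, N. Catenacci Volpi, and D. Polani, ``Exact and soft successive refinement of the information bottleneck,'' \emph{Entropy}, vol. 25, art. 1355, 2023.
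\bibitem{dws} M. Dikshtein, N. Weinberger, and S. Shamai, ``The compound information bottleneck outlook,'' arXiv:2205.04567, 2022.
\bibitem{jzv} H. J. Jeon, Y. Zhu, and B. Van Roy, ``An information-theoretic framework for supervised learning,'' arXiv:2203.00246, 2022.
\bibitem{shoup} V. Shoup, ``Lower bounds for discrete logarithms and related problems,'' in \emph{Proc. EUROCRYPT}, 1997.
\bibitem{steinberg} Y. Steinberg, ``Resolvability theory for the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{mnsz} E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, ``A second moment proof of the spread lemma,'' arXiv preprint, 2022.
\bibitem{lv} J.-H. Lin and J. S. Vitter, ``$\epsilon$-approximations with minimum packing constraint violation,'' in \emph{Proc. STOC}, 1992.
\bibitem{kmmo} A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \emph{Algorithmica}, vol. 11, 1994.
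\bibitem{td} C. Tian and S. N. Diggavi, ``On multistage successive refinement for Wyner--Ziv source coding with degraded side informations,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\end{thebibliography}
\end{document}
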